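# A short proof of the interval bound in pruned dynamic programming for change-point detection

Claude

*Autonomous unpublished manuscript*

## Abstract

The pruned dynamic programming algorithm of Rigaill stores, for each candidate change-point, the set of parameter values for which this candidate is the best. Its worst case analysis rests on one theorem: for a convex loss with one real parameter, $m$ candidates give rise to at most $2m-1$ intervals. We prove this theorem by counting the endpoints of $m-1$ explicit intervals. The proof takes a few lines and uses neither induction nor a bound on Davenport–Schinzel sequences. It allows ties, and it only needs the sublevel sets of the segment costs to be intervals. For $n$ observations and $K$ segments we recover the $O(Kn^2)$ time and $O(Kn)$ space bounds, provided that each cost function takes constant space and can be updated, minimized and compared with a constant in constant time.

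## 1 Introduction

In off-line change-point detection, a sequence $Y_1,\dots,Y_n$ is to be split into $K\le n$ contiguous segments, each described by one parameter $\mu$. We let $\mu$ range over a non-empty interval $D\subseteq\mathbb R$ and measure the fit by a real-valued loss $\gamma(Y_i,\mu)$, such as $(Y_i-\mu)^2$. The best cost of the first $t$ observations in $k$ segments is

$$C_{k,t}=\min_{0=\tau_0<\tau_1<\dots<\tau_k=t}\ \sum_{j=1}^{k}\ \min_{\mu\in D}\sum_{i=\tau_{j-1}+1}^{\tau_j}\gamma(Y_i,\mu),$$

where the minima over $\mu$ are assumed to be attained.

Rigaill [6] introduced a pruned dynamic programming (DP) algorithm for this problem. It discards a candidate for the last change-point once no value of $\mu$ selects it. The main theorem of [6], Theorem A.3 there, says that for a convex loss the minimum of $m$ candidate cost functions decomposes into at most $2m-1$ intervals. This is what makes the algorithm at worst quadratic in $n$. The journal version [7] weakens convexity to the following condition, which we adopt.

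**(U)** For all $s<t$ and all $c\in\mathbb R$, the set $\{\mu\in D\mid\sum_{i=s+1}^{t}\gamma(Y_i,\mu)\le c\}$ is an interval.

Here and below an interval is any convex subset of $\mathbb R$, so it may be empty, a single point or unbounded. Every loss that is convex in $\mu$ satisfies (U).

The proof in [6] is an induction on the number of candidates. The bound can also be deduced from the classical bound on Davenport–Schinzel sequences of order two (see [1], [2], [8]). The work closest to our argument is that of Pishchagina, Rigaill and Runge [5, Proposition 1]; see also Liehrmann and Rigaill [3]. For the purpose of pruning, they write the set on which a candidate wins as an intersection of "future" sets minus a union of "past" sets, with one set for each pair of candidates.

Our intervals are their intersections of future sets. What we add is the observation that these intersections alone determine the winner, so that the bound follows by counting their endpoints. The theorem and the algorithm are Rigaill's, and our contribution is the proof.

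Section 2 explains the idea and compares it with the earlier arguments. Section 3 recalls the algorithm, and Section 4 works through a small example. Section 5 derives the worst case complexity. The theorem is stated and proved in Appendix A, which can be read on its own.

## 2 From induction to a count of endpoints

Let $b_1,\dots,b_m$ be the cost functions of the candidates, from the oldest to the most recent. For $i<j$, the difference $b_i-b_j$ is a constant plus the loss of the observations lying between the two candidates. Hence $\{b_i\le b_j\}$ is an interval. Call the oldest candidate of minimal cost at $\mu$ the *winner* at $\mu$.

The argument of [6] removes the most recent candidate and considers the components of the region where an older one beats it. It distributes the older candidates among these components, applies the induction hypothesis in each, and adds up the bounds. It relies on two preliminary propositions: the class of functions is closed under removing candidates, and a finite decomposition exists.

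The Davenport–Schinzel argument has three steps:

1. Check that the winners at four increasing points cannot read $i,j,i,j$ with $i\ne j$.
2. Show that a word on $m$ letters with no such subsequence and no equal neighbours has length at most $2m-1$. This is done by induction, or by charging each change of letter to a first or last occurrence.
3. Pass from this bound on finite samples of points to a partition of the line.

Both arguments study how the winning sets, which may be disconnected, are interleaved. We avoid this question by using the larger sets

$$J_i=\{\mu\mid i\text{ is at least as good at }\mu\text{ as every more recent candidate}\}.$$

Each $J_i$ is an intersection of intervals, hence an interval, and $J_m=D$. Moreover, **the winner at $\mu$ is the first $i$ such that $\mu\in J_i$**. Indeed, the winner passes this test, and every older candidate fails it because it loses to the winner. So the winner can only change at an end of one of $J_1,\dots,J_{m-1}$. These intervals have at most $2m-2$ ends, which cut $D$ into at most $2m-1$ pieces.

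This is the entire argument. It needs no lemma on words or on subfamilies, and it gives the existence, the size and the cut points of the partition together.

## 3 Algorithm

We recall the algorithm of [6], with the time indexing of [4], and prove the two facts that its analysis needs. Fix $k$ with $2\le k\le K$. For $k-1\le s\le t$, the cost at time $t$ of a last change-point at $s$ is

$$h_{t,s}(\mu)=C_{k-1,s}+\sum_{i=s+1}^{t}\gamma(Y_i,\mu).$$

In particular $h_{t,t}=C_{k-1,t}$. Splitting off the last segment gives

$$C_{k,t}=\min_{k-1\le s<t}\ \min_{\mu\in D}h_{t,s}(\mu)\qquad(t\ge k).\tag{1}$$

Let $w_t(\mu)$ be the smallest $s\in\{k-1,\dots,t\}$ that minimizes $h_{t,s}(\mu)$. Define

$$S_{t,s}=\{\mu\in D\mid w_t(\mu)=s\},\qquad L_t=\{s\mid S_{t,s}\neq\emptyset\},\qquad I_{t,s}=\{\mu\in D\mid h_{t,s}(\mu)\le C_{k-1,t}\}.$$

Thus $S_{t,s}$ is the winning set of $s$, and $L_t$ is the set of surviving candidates. Under (U), each $I_{t,s}$ with $s<t$ is an interval.

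**Proposition 3.1** *For $k\le t\le n$,*

$$S_{t,s}=S_{t-1,s}\cap I_{t,s}\quad(s<t),\qquad S_{t,t}=D\setminus\bigcup_{s\in L_{t-1}}I_{t,s},\tag{2}$$

$$C_{k,t}=\min_{s\in L_{t-1}}\ \min_{\mu\in D}h_{t,s}(\mu).\tag{3}$$

**Proof** Fix $\mu$. From time $t-1$ to time $t$, the same number $\gamma(Y_t,\mu)$ is added to the cost of every $s<t$. Therefore $s^*=w_{t-1}(\mu)$ is still the smallest minimizer among these candidates. Since $s^*\in L_{t-1}$, equation (1) gives (3).

If $\mu\in I_{t,s^*}$, then $w_t(\mu)=s^*$. Otherwise $t$ is strictly better than all older candidates, so $w_t(\mu)=t$ and $\mu$ lies in no $I_{t,s}$ with $s<t$. This gives (2). ∎

Equations (2) are the set updates of Algorithm 1 in [6]. To make their cost explicit, we keep the intervals of all the winning sets in one list, ordered from left to right and labelled by their winners.

**Algorithm 1** Pruned DP for one value of $k$

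```
L := {k-1};  Cost[k-1] := C[k-1,k-1];  Pieces := [(D, k-1)]
for t = k, ..., n do
    for s in L do
        Cost[s] := Cost[s] + γ(Y_t, .)
        I[s] := {μ in D | Cost[s](μ) ≤ C[k-1,t]}
    C[k,t] := min over s in L of min Cost[s];  record a minimizing s
    Cost[t] := C[k-1,t]
    for (P, s) in Pieces do
        split P into P ∩ I[s], labelled s, and the at most two
        intervals of P \ I[s], labelled t (in order, omitting empty ones)
    merge neighbouring pieces that have the same label
    L := the labels present in Pieces
```

By (2), after step $t$ the list consists of the maximal intervals on which $w_t$ is constant, and $L=L_t$. By (3), the computed values $C_{k,t}$ are exact. The values $C_{1,t}$ are obtained first, by accumulating the losses in a single function and minimizing it at each $t$. The algorithm is then run for $k=2,\dots,K$, and an optimal segmentation is read backwards from the recorded minimizers.

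## 4 An example

Take the quadratic loss, $D=\mathbb R$, $k=2$ and the signal $0,2,4$. Then $C_{1,1}=0$, $C_{1,2}=2$ and $C_{1,3}=8$.

**Step 1** At time $t=3$ the three candidates have costs

$$b_1=(2-\mu)^2+(4-\mu)^2,\qquad b_2=2+(4-\mu)^2,\qquad b_3=8.$$

**Step 2** Comparing each candidate with the more recent ones gives

$$J_1=[2-\sqrt2,\,2+\sqrt2]\cap[3-\sqrt3,\,3+\sqrt3]=[3-\sqrt3,\,2+\sqrt2],$$

$$J_2=[4-\sqrt6,\,4+\sqrt6],\qquad J_3=\mathbb R.$$

**Step 3** The four ends $3-\sqrt3<4-\sqrt6<2+\sqrt2<4+\sqrt6$ cut the line into five pieces. From left to right, the first $J_i$ containing the piece has index $3,1,1,2,3$. The left end of $J_2$ lies inside $J_1$ and causes no change of winner, so the algorithm stores four intervals.

## 5 Worst case complexity

We use the cost model of [6]. Each of the following operations on a cost function takes time $O(1)$:

- creating a constant function, or adding the loss of one observation;
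- finding the minimum over $D$;
- finding the interval on which the function is at most a given constant.

Each function occupies $\ell$ memory cells. For the quadratic loss, $\ell=3$.

**Proposition 5.1** *Assume (U). After step $t$, Algorithm 1 stores at most $2|L_t|-1$ intervals. In the model above, optimal segmentations in $1,\dots,K$ segments are found in time $O(Kn^2)$ and space $O((K+\ell)n)$. The space is $O(Kn)$ when $\ell=O(K)$.*

**Proof** For $s<s'\le t$,

$$h_{t,s}(\mu)\le h_{t,s'}(\mu)\iff\sum_{i=s+1}^{s'}\gamma(Y_i,\mu)\le C_{k-1,s'}-C_{k-1,s},$$

and by (U) this condition defines an interval. Theorem A.1 therefore applies to the functions $(h_{t,s})_{s\in L_t}$. Their smallest minimizing index is $w_t$, because $w_t$ takes all its values in $L_t$. Hence $w_t$ has at most $2|L_t|-1$ maximal intervals of constancy.

One step of the algorithm spends constant time per candidate and per stored interval. There are at most $n$ candidates, so a step takes time $O(n)$, and there are at most $Kn$ steps. The optimal costs and recorded minimizers take space $O(Kn)$. The cost functions and the list take space $O(\ell n)$, which is reused from one value of $k$ to the next. ∎

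## A Theorem and proof

### A.1 Decomposition in intervals

**Theorem A.1** *Let $b_1,\dots,b_m$ be real functions on an interval $D$, such that $\{\mu\in D\mid b_i(\mu)\le b_j(\mu)\}$ is an interval whenever $i<j$. Let $w(\mu)$ be the smallest index $i$ minimizing $b_i(\mu)$. Then $D$ has a partition into at most $2m-1$ intervals on each of which $w$ is constant.*

**Proof** Put $J_m=D$, and for $i<m$ consider the interval

$$J_i=\bigcap_{j>i}\{\mu\in D\mid b_i(\mu)\le b_j(\mu)\}.$$

We have $\mu\in J_{w(\mu)}$, since $w(\mu)$ is a minimizer. If $i<w(\mu)$, then $b_i(\mu)>b_{w(\mu)}(\mu)$, so $\mu\notin J_i$. Thus

$$w(\mu)=\min\{i\mid\mu\in J_i\}.\tag{4}$$

For $i<m$, let $p_i(\mu)$ be $0$, $1$ or $2$ according as $\mu$ lies to the left of $J_i$, in $J_i$, or to the right of $J_i$, with $p_i=0$ if $J_i$ is empty. The sum $p_1+\dots+p_{m-1}$ counts the ends passed so far and takes its values in $\{0,\dots,2m-2\}$. Every $p_i$ is non-decreasing, so the at most $2m-1$ level sets of this sum are intervals on which every $p_i$ is constant. By (4), $w$ is constant on them too. ∎

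### A.2 Order and rank of $\mathcal B$ functions

It remains to put the result in the notation of [6]. The class $\mathcal B_m$ consists of the functions $B:\mathbb R\to\mathbb R$ that have a representation

$$B=\min_{1\le i\le m}B_i,\qquad B_i=u_i+\sum_{l=i+1}^{m+1}f_l,$$

with real numbers $u_i$ and convex functions $f_l:\mathbb R\to\mathbb R$. Let $\mathcal B=\bigcup_m\mathcal B_m$. The *rank* $\mathcal R(B)$ is the least $m$ with $B\in\mathcal B_m$. Given a representation, a *decomposition* is a partition of $\mathbb R$ into finitely many intervals, on each of which $B$ coincides with a single $B_i$. The *order* $\mathcal O(B)$ is the least number of intervals in a decomposition of a representation of $B$.

**Corollary A.2** (Theorem A.3 of [6]) *Every representation with $m$ terms has a decomposition into at most $2m-1$ intervals. In particular, every $B\in\mathcal B$ satisfies*

$$\mathcal O(B)\le 2\,\mathcal R(B)-1.$$

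**Proof** For $i<j$, the function $B_i-B_j=u_i-u_j+\sum_{l=i+1}^{j}f_l$ is convex, so $\{B_i\le B_j\}$ is an interval. Theorem A.1 gives the first claim. The second follows by taking a representation with $m=\mathcal R(B)$. ∎
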